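# Multistage Uncertain Linear Programs: An Approximation Scheme by Repeated Splitting for Fixed State Dimension and Stagewise Uncertainty

Claude

*Autonomous unpublished manuscript*

In this paper, we study extended affinely adjustable robust counterparts of multistage uncertain linear programs with fixed recourse. Chen and Zhang (2009) asked whether such a counterpart can be both tractable and within a prescribed constant factor of the fully adjustable problem. We give a positive answer, for every factor $1+\varepsilon$, when consecutive periods are linked by a fixed number $d$ of state variables and the uncertainty set is a product of centrally symmetric polytopes, one per period, given by their vertices. The factor is measured by dilating the uncertainty set. Our counterpart splits the uncertainty $q$ times, where $q$ is polynomial in $1/\varepsilon$ for fixed $d$ and does not depend on the horizon, the numbers of decisions and constraints, or the coefficients. For fixed $d$ and $\varepsilon$, it is a linear program of polynomial size. In particular, for fixed $d$, polynomial decision rules on a box converge to full adjustability uniformly in the horizon. We also show that the exponent of the size must grow at least linearly in $1/\varepsilon$, for every extended uncertainty set and already for $d=1$.

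*Subject classifications:* programming: linear, robust; dynamic programming: decision rules.

*Area of review:* Optimization.

## 1. Introduction

In inventory management, energy storage, and constrained control, decisions are made period by period while the data are being revealed. The *adjustable robust counterpart* (ARC) of Ben-Tal et al. (2004) lets each decision be an arbitrary function of the past and requires feasibility throughout an uncertainty set. Because the ARC is hard to solve, these authors restricted the functions to be affine, which gives the *affinely adjustable robust counterpart* (AARC).

Chen and Zhang (2009) observed that affine rules become stronger when the uncertainty set is described with auxiliary variables. They called the result the *extended affinely adjustable robust counterpart* (EAARC). With one auxiliary variable per vertex, their two-stage EAARC is exact but generally of exponential size. With the positive and negative parts of the uncertainties as auxiliary variables, it is small, but they showed that this splitting gains nothing on a box and that splitting into more summands does not help. They closed by asking whether, for a given constant $\rho$, some tractable EAARC approximates the feasible set of the ARC within the factor $\rho$.

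Later work addresses parts of this question. Affine rules are optimal for a class of one-dimensional control problems (Bertsimas et al. 2010), but in two-stage problems they are exact for all right-hand sides only under simplex conditions (Leclère 2026). For problems with nonnegative right-hand sides, Bertsimas and Goyal (2012) and Thomä et al. (2023) proved factors that grow with the number of uncertain parameters, and Bertsimas et al. (2011a) proved factors that depend on the symmetry and position of the uncertainty sets. The separable liftings of Georghiou et al. (2015), with their standard outer approximation, do not improve on affine rules in robust problems (Thomä et al. 2024). There are also hierarchies of increasingly accurate counterparts (Bertsimas et al. 2011b, Ben-Ameur et al. 2018, Zhen et al. 2018). The closest to ours is that of Bertsimas et al. (2011b), who found in experiments that polynomial rules of low degree are nearly optimal. We know of no earlier proof that a degree independent of the horizon suffices for a prescribed accuracy.

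The goal of this paper is to give such a proof. We consider problems with $T$ periods, in which $d$ state variables pass from each period to the next and the uncertainty of each period varies in its own symmetric polytope. There are no sign, stability, conditioning, or complete-recourse assumptions, and the here-and-now decision may have any dimension. We split the uncertainty of one period, split each part according to another period, and repeat this $q$ times. Theorem 1 states that, for some $q\le(2/\varepsilon)^{c(d)}$, every here-and-now decision that is feasible in the ARC for the set $(1+\varepsilon)\Gamma$ is feasible in this EAARC for $\Gamma$. Corollary 2 gives the inclusion in the form asked by Chen and Zhang, for right-hand-side uncertainty and with a feasibility margin at the origin.

On the box $[-1,1]^T$, our counterpart has $T^{\mathrm{poly}(1/\varepsilon)}$ auxiliary variables for fixed $d$. Theorem 7 shows that $T^{\Omega(1/\varepsilon)}$ are necessary, even for an extended uncertainty set tailored to the instance. Our constant $c(d)$ is large, and we make no claim of practical efficiency. Uncertainty sets with a budget shared across periods are not covered.

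The extended uncertainty set is the relaxation of Sherali and Adams (1990). Our analysis starts from its dual, as do Chen and Zhang (2009) and Ardestani-Jaafari and Delage (2021). It borrows invariant tubes from Bertsekas and Rhodes (1971), conditioning against a variance potential from Barak et al. (2011) and Raghavendra and Tan (2012), and the sacrifice of a cheap layer from Baker (1994). The new difficulty is that the state can remember the past on many time scales, so that errors made once per period or once per scale would add up. We handle this by an induction on the number of state directions that persist over an interval, which stops after $d$ steps. Dynamic programming methods (e.g., Georghiou et al. 2019) also exploit a small state, but they adapt their approximations to the data, whereas our basis functions are fixed in advance.

The paper proceeds as follows. In §2, we define the counterpart and state the main theorem. In §3, we derive its dual and some basic inequalities. We prove the theorem in §4 and the lower bound in §5, and we conclude in §6.

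## 2. The Repeated-Splitting EAARC

Consider a here-and-now decision $x$ and periods $t=1,\dots,T$. In period $t$, the primitive uncertainty $z_t$ is revealed. The decision maker then chooses a vector $y_t$ and a state $s_t\in\mathbb R^d$ such that

$$C_ts_{t-1}+D_ts_t+B_ty_t+M_t(x)z_t\le b_t(x).\tag{1}$$

Here $M_t$ and $b_t$ are affine in $x$, and $s_0=0$. We put $C_1=0$ and $C_{T+1}=0$. Equalities are written as pairs of inequalities, and a cumulative cost takes one coordinate of the state. Throughout, we assume that

$$\Gamma=\Gamma_1\times\dots\times\Gamma_T,\qquad \Gamma_t=\operatorname{conv}Z_t,\qquad Z_t=-Z_t\ \text{ finite and nonempty}.\tag{2}$$

The feasible set $X_0(\Gamma)$ of the ARC consists of those $x$ for which there are functions $s_t(z_1,\dots,z_t)$ and $y_t(z_1,\dots,z_t)$ that satisfy (1) for all $t$ and all $z\in\Gamma$.

A *partial scenario* $\sigma$ assigns a value $\sigma_t\in Z_t$ to each period $t$ in a set $\operatorname{dom}\sigma$, whose size we denote by $|\sigma|$. We write $\sigma+(t,\zeta)$ for its extension by the value $\zeta$ in a new period $t$. For $q\ge1$, introduce an auxiliary variable $u_\sigma$ for each $\sigma$ with $|\sigma|\le q$. The extended uncertainty set $\Lambda_q$ is the polytope of all $(z,u)$ with

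$$u\ge0,\qquad u_\emptyset=1,\qquad z_t=\sum_{\zeta\in Z_t}\zeta\,u_{(t,\zeta)},\qquad u_\sigma=\sum_{\zeta\in Z_t}u_{\sigma+(t,\zeta)}\quad(|\sigma|<q,\ t\notin\operatorname{dom}\sigma).$$

We use the nonanticipative rules

$$s_t=\sum_{\operatorname{dom}\sigma\subseteq\{1,\dots,t\}}s_t^\sigma u_\sigma,\qquad y_t=\sum_{\operatorname{dom}\sigma\subseteq\{1,\dots,t\}}y_t^\sigma u_\sigma.\tag{3}$$

Let $X_q(\Gamma)$ be the set of $x$ for which some rule (3) satisfies (1) on all of $\Lambda_q$. There are at most $(1+\sum_t|Z_t|)^q$ auxiliary variables. Dualizing each robust constraint therefore describes $X_q(\Gamma)$ by a linear program whose size is polynomial for fixed $q$.

To implement a rule, write each observed $z_t$ as a convex combination of $Z_t$, and let $u_\sigma$ be the product of the weights of the points $\sigma_t$. Then $(z,u)\in\Lambda_q$, and hence $X_q(\Gamma)\subseteq X_0(\Gamma)$.

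For $\Gamma_t=[-1,1]$, the weights $(1\pm z_t)/2$ split $z_t$ into a difference of two nonnegative parts. The rule is then a polynomial of degree at most $q$, and $q=1$ gives the AARC.

**Example 1.** Minimize $x$ subject to $y^1\ge|z_1+z_2|$, $y^2\ge|z_1-z_2|$, and $y^1+y^2\le x$ on $[-1,1]^2$, where the state stores $z_1$ and $y$ is chosen in period 2. This is a rotated two-dimensional case of Example 1 of Chen and Zhang (2009). The ARC has value 2. An affine rule must have $y^1,y^2\ge2$ at the origin, so the AARC has value 4. For $q=2$, the rule $y^1=1+z_1z_2$, $y^2=1-z_1z_2$ attains 2.

Our main result bounds the number of splittings independently of $T$.

**Theorem 1.** *For every $d\ge1$, there is a constant $c(d)$ with the following property. For every $\varepsilon\in(0,1]$, there is an integer $q=q(d,\varepsilon)\le(2/\varepsilon)^{c(d)}$ such that every problem (1)–(2) with state dimension $d$ satisfies*

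$$X_0((1+\varepsilon)\Gamma)\ \subseteq\ X_q(\Gamma)\ \subseteq\ X_0(\Gamma).\tag{4}$$

Symmetric convex bodies $\Gamma_t$ of fixed dimension, such as the intersection of a ball and a box, can be treated by first replacing each with a symmetric polytope between $\Gamma_t$ and $(1+\varepsilon)\Gamma_t$. Autoregressive uncertainty of fixed order can be included in the state.

**Corollary 2.** *In problem (1)–(2), suppose that the matrices $M_t$ do not depend on $x$.*

*(a) If $0\in X_0((1+\kappa)\Gamma)$ for some $\kappa\in(0,1]$, then for every $\rho>1$ the choice $q=q(d,\kappa(1-1/\rho))$ gives*

$$X_q(\Gamma)\subseteq X_0(\Gamma)\subseteq\rho X_q(\Gamma).$$

*(b) Let $V(\rho)$ be the infimum of a linear objective over $X_0(\rho\Gamma)$. If $V(1)$ and $V(2)$ are finite, then the infimum over $X_{q(d,\varepsilon)}(\Gamma)$ lies between $V(1)$ and $V(1)+\varepsilon(V(2)-V(1))$.*

**Proof.** A point $x$ lies in $X_0(\rho\Gamma)$ exactly when (1), with $\rho M_t$ in place of $M_t$, has a feasible policy on $\Gamma$. These constraints are jointly affine in $x$, $\rho$, and the policy, so the set of such pairs $(x,\rho)$ is convex. In (a), it follows that $x\in X_0(\Gamma)$ implies $x/\rho\in X_0((1+\kappa(1-1/\rho))\Gamma)$. In (b), it follows that $V$ is convex. Both claims now follow from (4). □

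## 3. Dual Certificates

Fix $x$, and drop it from $M_t$ and $b_t$. Time $\tau\in\{0,\dots,T\}$ is the end of period $\tau$. For a sequence of numbers $f_t$, we write $f(a,c]=\sum_{a<t\le c}f_t$. A prime denotes transposition. Absolute values and inequalities between vectors are entrywise.

A *multiplier after time $a$* is a sequence $v=(v_t)_{t>a}$ with

$$B_t'v_t=0,\qquad D_t'v_t+C_{t+1}'v_{t+1}=0\qquad(t>a).$$

It need not be nonnegative, and it restricts to a multiplier after any later time. We put

$$h_t(v)=\max_{z\in\Gamma_t}v_t'M_tz,\qquad (v'b)_t=v_t'b_t.$$

By (2), $h_t$ is a seminorm.

A *certificate $\beta$ of degree $Q$ after time $a$* assigns a nonnegative multiplier $\beta(\sigma)$ to each $\sigma$ with $|\sigma|\le Q$ and $\operatorname{dom}\sigma\subseteq(a,T]$. The multiplier $\beta(\sigma)$ is defined from the last period of $\operatorname{dom}\sigma$ onward, and $\beta(\emptyset)$ is defined from period $a+1$ onward. We require

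$$\beta(\sigma)=\sum_{\zeta\in Z_t}\beta(\sigma+(t,\zeta))$$

wherever both sides are defined. We call $\gamma=\beta(\emptyset)$ the *total* of $\beta$. For $Q\ge1$, its *reward* and *gain* in period $t$ are

$$r_t(\beta)=\sum_{\zeta\in Z_t}h_t(\beta(t,\zeta))\ge0,\qquad g_t(\beta)=r_t(\beta)-\gamma_t'b_t.$$

**Lemma 3.** *If $x\notin X_q(\Gamma)$, then there is a certificate $\beta$ of degree $q$ after time $0$ with $g(\beta)(0,T]>0$.*

**Proof.** It is enough to impose (1) at the vertices $(z^i,u^i)$ of $\Lambda_q$. This gives a finite, infeasible system in the coefficients of (3). Let $\omega_t^i\ge0$ be its Farkas multipliers, and put $\beta_t(\sigma)=\sum_iu^i_\sigma\omega_t^i$.

The coefficients of $y_t^\sigma$ and $s_t^\sigma$ cancel, so $\beta(\sigma)$ is a multiplier. Additivity is inherited from $\Lambda_q$. Finally, Farkas' inequality reads

$$\sum_t\sum_{\zeta}\beta_t(t,\zeta)'M_t\zeta>\sum_t\beta_t(\emptyset)'b_t,$$

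and its left side is at most $r(\beta)(0,T]$. □

We next define conditioning. Let $\beta$ have degree $Q$ after $a$, and take a decision tree of depth $q<Q$ that queries values $z_t\in Z_t$ with $t\in(a,c]$. Each leaf $\omega$ is a partial scenario, and $\beta^\omega=\beta(\omega+\cdot)$ is a certificate after $c$ of degree at least $Q-q$. We call $\{\beta^\omega\}$ a *refinement* of $\beta$ over $(a,c]$ of depth $q$. The tree with no queries is allowed.

By additivity and the triangle inequality, the totals $\gamma^\omega$ and the rewards satisfy

$$\sum_\omega\gamma_t^\omega=\gamma_t,\qquad \sum_\omega r_t(\beta^\omega)\ge r_t(\beta)\qquad(t>c).\tag{5}$$

A family of certificates is refined by refining each member. Depths add when refinements are composed.

On the primal side, a *motion* $\xi$ on $[a,c]$ is any sequence of states $\xi_a,\dots,\xi_c$, together with vectors $y_t$. Its *residuals* are $e_t=C_t\xi_{t-1}+D_t\xi_t+B_ty_t$. For a nonnegative multiplier $\alpha$, its *$\alpha$-cost* is $\sum_t\alpha_t'|e_t|$.

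Put $\langle v,s\rangle_\tau=v_{\tau+1}'C_{\tau+1}s$, which vanishes for $\tau=0$ and $\tau=T$. For a motion, $\langle v,\xi\rangle_\tau$ means $\langle v,\xi_\tau\rangle_\tau$. The multiplier equations give

$$\langle v,\xi\rangle_a-\langle v,\xi\rangle_c=\sum_{a<t\le c}v_t'e_t.\tag{6}$$

Define the seminorm

$$\|s\|_{\alpha,\tau}=\max\{\langle v,s\rangle_\tau:\ v\text{ is a multiplier after }\tau,\ |v|\le\alpha\}.$$

By linear programming duality, it equals the least $\alpha$-cost of a motion on $[\tau,T]$ that starts at $s$.

**Lemma 4.** *If multipliers $v^i$ after $\tau$ satisfy $\sum_i|v^i|\le\alpha$, then for all states $s^i$,*

$$\sum_i\langle v^i,s^i\rangle_\tau\le d\max_i\|s^i\|_{\alpha,\tau}.$$

**Proof.** The set $P=\{C_{\tau+1}'v_{\tau+1}:|v|\le\alpha\}$ is a symmetric polytope in $\mathbb R^d$. Choose a basis of its span from $P$ with the largest absolute determinant (an Auerbach basis). Every point of $P$ has coordinates in $[-1,1]$ in this basis.

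All signed sums of the vectors $C_{\tau+1}'v^i_{\tau+1}$ lie in $P$. Hence, for each basis vector, the absolute values of the corresponding coordinates sum over $i$ to at most 1. Expanding in the basis proves the claim. □

A *path* is a motion that satisfies (1) for some $z_t\in\Gamma_t$. It is *idle* in the periods where $z_t=0$.

A *tube* $K$ on $[T_0,T_1]$ is a sequence of nonempty polytopes $K_\tau\subset\mathbb R^d$ such that, for all $s_{t-1}\in K_{t-1}$ and $z_t\in\Gamma_t$, constraint (1) has a solution with $s_t\in K_t$. In particular, every path in $K$ can be continued idly in $K$. We write

$$H_\tau(v)=\max_{s\in K_\tau}\langle v,s\rangle_\tau,\qquad \lambda_t(v)=H_t(v)-H_{t-1}(v)+v_t'b_t,$$

and we let $w_\tau(\alpha,K)$ be the diameter of $K_\tau$ in the seminorm $\|\cdot\|_{\alpha,\tau}$.

**Lemma 5.** *Let $K$ be a tube.*

*(a) A certificate $\beta$ of positive degree after $t-1$, with total $\gamma$, satisfies*

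$$H_{t-1}(\gamma)+g_t(\beta)\le\sum_{\zeta\in Z_t}H_t(\beta(t,\zeta)).$$

*(b) A nonnegative multiplier $\alpha$ satisfies $\lambda_t(\alpha)\ge h_t(\alpha)\ge0$.*

*(c) Let $\alpha$ be a nonnegative multiplier after $a$. Let $\eta$ be the difference of two paths in $K$ on $[a,\tau]$ that start at the same maximizer of $\langle\alpha,\cdot\rangle_a$ over $K_a$. Then the $\alpha$-cost of $\eta$, over the periods in which both paths are idle, is at most $4\lambda(\alpha)(a,\tau]$. Moreover, every multiplier $v$ after $a$ with $|v|\le\alpha$ satisfies*

$$|\langle v,\eta\rangle_\tau|\le4\lambda(\alpha)(a,\tau]+2h(v)(a,\tau].$$

**Proof.** For (a), start at a state that attains $H_{t-1}(\gamma)$. For each $\zeta$, choose $z_t$ to attain $h_t(\beta(t,\zeta))$, choose a successor in $K_t$, and multiply (1) by $\beta_t(t,\zeta)$. Summing over $\zeta$ gives (a). The same argument with the single multiplier $\alpha$ gives (b).

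For (c), each path has nonnegative slacks $\ell_t=b_t-M_tz_t-e_t$. By (6) and (b),

$$\sum_{a<t\le\tau}\alpha_t'\ell_t\le(\alpha'b)(a,\tau]+h(\alpha)(a,\tau]-H_a(\alpha)+H_\tau(\alpha)\le2\lambda(\alpha)(a,\tau].$$

If tildes mark the second path, the residual of $\eta$ is $\tilde\ell_t-\ell_t+M_t(\tilde z_t-z_t)$. This gives the first claim. The second follows from (6) and $\eta_a=0$. □

## 4. Near-Optimality of Repeated Splitting

Applying Lemma 5(a) in every period shows that a certificate of degree $T$ cannot have positive gain when the ARC is feasible. With a certificate of bounded degree, we must instead forget most of the values on which we have conditioned. The cost of forgetting depends on the state directions that persist over time, and we count these as follows.

**Definition.** Let $\alpha$ be a nonnegative multiplier after $T_0$, and let $A\ge1$. A *$(k,A)$-frame* for $\alpha$ on $[T_0,T_1]$ consists of multipliers $\phi^1,\dots,\phi^k$ after $T_0$ with $|\phi^l|\le\alpha$, and motions $\xi^1,\dots,\xi^k$ on $[T_0,T]$, each of $\alpha$-cost at most 1, such that

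$$\Big|\det\big(\langle\phi^i,\xi^l\rangle_\tau\big)_{i,l}\Big|\ge1/A\qquad\text{for all }\tau\in[T_0,T_1].$$

By (6), the entries of this matrix lie in $[-1,1]$. Its rank is at most $d$, so no frame has $k=d+1$. The empty frame is a $(0,1)$-frame on every interval.

**Proposition 6.** *For $0\le k\le d+1$, $A\ge1$, and $\varepsilon\in(0,1]$, there is an integer $q_k(A,\varepsilon)\le(2A/\varepsilon)^{c}$, where $c$ depends only on $d$, such that the following holds for all data with state dimension $d$.*

*Let $K$ be a tube on $[T_0,T_1]$, and let $\alpha$ have a $(k,A)$-frame there. Let $\mathcal B$ be a finite family of certificates after $T_0$, of degrees greater than $q_k(A,\varepsilon)$, whose totals sum to at most $\alpha$. Then $\mathcal B$ has a refinement $\mathcal B^+$ over $(T_0,T_1]$, of depth at most $q_k(A,\varepsilon)$, such that*

$$\sum_{\beta\in\mathcal B}\Big(H_{T_0}(\beta(\emptyset))+g(\beta)(T_0,T_1]\Big)\le\sum_{\beta\in\mathcal B^+}H_{T_1}(\beta(\emptyset))+\varepsilon S,\tag{7}$$

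*where $S=\lambda(\alpha)(T_0,T_1]+\max_{T_0\le\tau\le T_1}w_\tau(\alpha,K)$.*

We call $S$ the *size* of the tube. We first deduce the main theorem.

**Proof of Theorem 1.** Put $q=q_0(1,\varepsilon/5)+1$, and suppose that $x\in X_0((1+\varepsilon)\Gamma)$ but $x\notin X_q(\Gamma)$. Let $\beta$ be given by Lemma 3. Let $\alpha$ be its total, and put $\Delta=(\alpha'b)(0,T]$.

Replace each $M_t$ by $(1+\varepsilon)M_t$. For the new data, there is a feasible policy on $\Gamma$, and

$$r(\beta)(0,T]>(1+\varepsilon)\Delta.\tag{8}$$

Let $K_\tau$ be the convex hull of the states that this policy reaches on $Z_1\times\dots\times Z_\tau$. By convexity and (2), $K$ is a tube on $[0,T]$, and each of its points ends a path in $K$ from $K_0=\{0\}$.

Because $H_0=H_T=0$, we have $\lambda(\alpha)(0,T]=\Delta$. Continuing two paths idly to time $T$ and applying Lemma 5(c) gives $w_\tau(\alpha,K)\le4\Delta$. Thus $S\le5\Delta$. Proposition 6, with the empty frame and $\mathcal B=\{\beta\}$, gives $r(\beta)(0,T]-\Delta\le\varepsilon\Delta$. This contradicts (8). □

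The proof of Proposition 6 cuts time into pieces on which the frame can be enlarged, and it treats these pieces by induction. After a bounded number of pieces, it tests whether the conditioning has revealed much about the current frame. If so, the information is kept, which can happen only a bounded number of times. If not, it is forgotten during a short idle stretch.

**Proof of Proposition 6.** We use downward induction on $k$. For $k=d+1$, the statement is vacuous with $q_{d+1}=0$. Let $k\le d$ and $T_0<T_1$. The constants in $O(\cdot)$ depend only on $d$.

*Step 1: Normalization and parameters.* Choose an idle path in $K$ on $[T_0,T_1]$. Subtract its states from the sets $K_\tau$ and its residuals from the vectors $b_t$. By (5) and (6), this changes neither $S$ nor the validity of (7). We may therefore assume that $0\in K_\tau$ and $b_t\ge0$ on this interval. Then $H_\tau\ge0$, and for $|v|\le\alpha$ and $s\in K_\tau$,

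$$|\langle v,s\rangle_\tau|\le S,\qquad(\alpha'b)(T_0,T_1]\le S,\qquad h(v)(T_0,T_1]\le3S.\tag{9}$$

The last bound uses $2h_t(v)\le h_t(\alpha+v)+h_t(\alpha-v)\le\lambda_t(\alpha+v)+\lambda_t(\alpha-v)$.

Let $\theta\le1/2$ be $\varepsilon$ divided by a sufficiently large constant that depends on $d$. Define, in this order,

$$\hat A=A(2/\theta)^d,\qquad A_1=d\cdot d!\,\hat A,\qquad\delta=\theta/A_1,\qquad G=2+\lceil(3d+1)\delta^{-4}\rceil,$$

$$\delta_1=\theta/(A_1G),\qquad N=(3/\delta_1)^d,\qquad L=\lceil N/\delta_1\rceil,$$

$$\bar q=q_{k+1}(L\hat A,L^{-3}),\qquad q_k(A,\varepsilon)=2GL^2(\bar q+1).$$

For fixed $d$, the numbers $\hat A$, $G$, and $L$ are polynomially bounded in $2A/\varepsilon$. By induction, so is $q_k(A,\varepsilon)$.

Let $e_t^l$ be the residuals of $\xi^l$. Choose strictly positive vectors $\mu_t\ge\sum_l|e_t^l|$ with $\sum_{t>T_0}\alpha_t'\mu_t\le d+1$. For a nonnegative multiplier $\gamma$, define its *mass* at time $\tau$ as

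$$\pi_\tau(\gamma)=\sum_{t>\tau}\gamma_t'\mu_t.$$

By (6), for $\tau\le\tilde\tau$,

$$|\langle\gamma,\xi^l\rangle_\tau-\langle\gamma,\xi^l\rangle_{\tilde\tau}|\le\pi_\tau(\gamma)-\pi_{\tilde\tau}(\gamma),\qquad|\langle\gamma,\xi^l\rangle_\tau|\le\pi_\tau(\gamma).\tag{10}$$

A *branch* consists of a certificate $\beta$ after a time $a_0<T_1$, with total $\gamma$, and a weight $m>0$ with $m\ge\pi_{a_0}(\gamma)$. Steps 2–5 follow one branch up to a stopping time. Steps 6 and 7 combine the branches.

*Step 2: Cutting time.* For the given branch, put

$$\hat\alpha=\gamma+\theta m\alpha,\qquad\hat\phi^l=\theta m\phi^l,\qquad\hat\xi^l=\xi^l/(2m).$$

The $\hat\alpha$-cost of $\xi^l$ after $a_0$ is at most $m+\theta m\le 2m$. Hence these form a $(k,\hat A)$-frame for $\hat\alpha$ on $[a_0,T_1]$. Define

$$F_t=4\lambda_t(\hat\alpha)+2\sum_lh_t(\hat\phi^l)\ge0,\qquad\hat S=F(a_0,T_1]+w_{T_1}(\hat\alpha,K).$$

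Let $a_*$ be the first time after $a_0$ at which either $a_*=T_1$ or $\pi_{a_0}(\gamma)-\pi_{a_*}(\gamma)\ge\delta m$.

Call an interval *slow* if $\hat\alpha$ has a $(k+1,L\hat A)$-frame on it. Starting from $t_0=a_0$, let $t_i$ be the first time after $t_{i-1}$ at which either $t_i=a_*$ or $[t_{i-1},t_i]$ is not slow. This gives *pieces* $[t_{i-1},t_i]$, $i=1,\dots,n$, with $t_n=a_*$. The first $n-1$ pieces are not slow, and each interval $[t_{i-1},t_i-1]$ is either slow or a single point.

Divide the first $n-1$ pieces into consecutive groups of $L^2$, leaving fewer than $L^2$ at the end. Divide each group into $L$ runs of $L$ pieces. In each group, select a run with the least reward $r(\beta)$, and call it a *pause*.

Write the pauses as $(c_j,a_{j+1}]$, $j=0,\dots,J-1$, and put $c_J=a_{J+1}=a_*$. The remaining intervals $(a_j,c_j]$, $j=0,\dots,J$, are the *blocks*. A block has at most $2L^2$ pieces and may be empty. Every pause ends strictly before $a_*$.

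*Step 3: Narrow tubes.* Let $o^j$ maximize $\langle\hat\alpha,\cdot\rangle_{a_j}$ over $K_{a_j}$. Let $K_\tau^j$ be the set of endpoints at time $\tau$ of paths in $K$ from $o^j$. These sets are polytopes, and they form a tube $K^j$ on $[a_j,T_1]$. Put

$$S_j=F(a_j,a_{j+1}]+\max_{a_j\le\tau\le a_{j+1}}w_\tau(\hat\alpha,K^j).$$

We show that, however many blocks there are,

$$\sum_{j=0}^JS_j=O(A_1\hat S).\tag{11}$$

We first derive an inequality for pieces that are not slow. Let $i<n$ and $t_{i-1}\ge a_j$. Let $\eta$ be the difference of two paths in $K$ from $o^j$ that are idle on $(t_{i-1},t_i]$. Let $v$ be a multiplier after $t_{i-1}$ with $|v|\le\hat\alpha$. We claim that some $\tau\in[t_{i-1},t_i]$ satisfies

$$|\langle v,\eta\rangle_\tau|\le A_1F(a_j,t_i]\max_l|\langle v,\hat\xi^l\rangle_\tau|+\frac{F(a_j,t_i]+w_{t_i}(\hat\alpha,K^j)}{L},\tag{12}$$

where the maximum is zero if $k=0$.

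To see this, extend $\eta$ beyond $t_i$ at least $\hat\alpha$-cost. By Lemma 5(c), its cost $E$ on $(t_{i-1},T]$ is at most the numerator in (12). If $E=0$, the left side of (12) vanishes by (6).

Otherwise, append $v$ and $\eta/E$ to the frame $(\hat\phi^l,\hat\xi^l)$. Because the piece is not slow, the enlarged determinant has absolute value less than $1/(L\hat A)$ at some $\tau$ in the piece. Expand it along the new row and column. The old determinant is at least $1/\hat A$ in absolute value, and for $k\ge1$ its cofactors are at most $(k-1)!$ in absolute value. Therefore,

$$|\langle v,\eta\rangle_\tau|\le E/L+A_1\max_l|\langle v,\hat\xi^l\rangle_\tau|\,\max_l|\langle\hat\phi^l,\eta\rangle_\tau|.$$

Lemma 5(c) bounds the last maximum by $F(a_j,t_i]$, which proves (12).

Now let $W_i^j=\max_{a_j\le\tau\le t_i}w_\tau(\hat\alpha,K^j)$. Take two points of $K_\tau^j$ with $\tau\le t_{i-1}$, and continue their paths idly to $t_i$. By (6) and Lemma 5(c), their pairing with any $|v|\le\hat\alpha$ changes by at most $F(a_j,t_i]$ on the way. Because $|\langle v,\hat\xi^l\rangle|\le1$ and $L\ge2$, inequality (12) gives

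$$W_{i-1}^j\le(A_1+2)F(a_j,t_i]+\tfrac12W_i^j\qquad(i<n).$$

Continuing idly to $T_1$ instead shows that $W_i^j\le\hat S$ for all $i$.

Write $a_{j+1}=t_{i(j)}$, so that $i(j)$ is strictly increasing in $j$. Iterating the last display gives

$$W_{i(j)}^j\le(A_1+2)\sum_{p\ge0}2^{-p}F\big(a_j,t_{\min\{i(j)+p+1,\,n\}}\big]+2^{-\max\{n-1-i(j),\,0\}}\hat S.$$

For fixed $p$, each period lies in at most $p+2$ of the intervals that appear here as $j$ varies. Summing over $j$ gives $\sum_jW^j_{i(j)}\le6(A_1+2)\hat S+3\hat S$, and (11) follows.

*Step 4: Conditioning in a block.* Restrict $\beta$ to the periods after $a_j$. Process the pieces of block $j$ in order, using the tube $K^j$ and the multiplier $\hat\alpha$. On a nontrivial interval $[t_{i-1},t_i-1]$, which is slow, apply the induction hypothesis to the current family with accuracy $L^{-3}$. In period $t_i$, apply Lemma 5(a) to each member.

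The totals of the family always sum to $\gamma\le\hat\alpha$. In each application, the size of $K^j$ is at most $S_j$. Indeed, the numbers $\lambda_t(\hat\alpha)$ computed for $K^j$ are nonnegative. By the choice of $o^j$, their sum over $(a_j,\tau]$ is at most the corresponding sum for $K$.

We obtain a refinement $\{\beta^\omega\}$ of $\beta$ over $(a_j,c_j]$, of depth at most $2L^2(\bar q+1)$, with totals $\gamma^\omega$. Write $c=c_j$, and let $s^\omega$ maximize $\langle\gamma^\omega,\cdot\rangle_c$ over $K_c^j$. Adding the inequalities, and using (5) and $1/L\le\delta_1$, gives

$$\langle\gamma,o^j\rangle_{a_j}+g(\beta)(a_j,c]\le\sum_\omega\langle\gamma^\omega,s^\omega\rangle_c+2\delta_1S_j.\tag{13}$$

Choose a probability vector $\nu$ with $\pi_c(\gamma^\omega)=\nu_\omega\pi_c(\gamma)$. Put

$$v^\omega=\gamma^\omega-\nu_\omega\gamma,\qquad \mathcal V=\sum_l\sum_\omega\frac{\langle v^\omega,\xi^l\rangle_c^2}{\pi_c(\gamma^\omega)},$$

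with $0/0=0$. A zero denominator forces $v^\omega=0$.

If $j=J$ or $\mathcal V>\delta^2m$, the branch *stops* at $c$ and keeps this refinement. Otherwise, the refinement is discarded as in Step 5, and we proceed to block $j+1$ with $\beta$ itself.

*Step 5: Forgetting in a pause.* Suppose that $j<J$ and $\mathcal V\le\delta^2m$. We show that some $\bar s\in K^j_{a_{j+1}}$ satisfies

$$\sum_\omega\langle\gamma^\omega,s^\omega\rangle_c-(\gamma'b)(c,a_{j+1}]\le\langle\gamma,\bar s\rangle_{a_{j+1}}+O(\theta)F(a_j,a_{j+1}]+O(\delta_1)S_j.\tag{14}$$

The set $K_c^j$ has diameter at most $S_j$ in $\|\cdot\|_{\hat\alpha,c}$. By the usual volume bound, it contains a $\delta_1S_j$-net $s^1,s^2,\dots$ with at most $N$ points. Replace each $s^\omega$ by a nearest net point. By Lemma 4, this changes the left side of (14) by at most $d\delta_1S_j$.

Let $\gamma^p$, $\nu_p$, and $v^p$ be the sums of $\gamma^\omega$, $\nu_\omega$, and $v^\omega$ over the leaves assigned to $s^p$. Then

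$$|v^p|\le\gamma\le\hat\alpha,\qquad\sum_p|v^p|\le2\gamma,\qquad\sum_pv^p=0.$$

The mass of $\gamma$ drops by less than $\delta m$ during the pause, because the pause ends before $a_*$. Thus (6) and the Cauchy–Schwarz inequality give, for each $l$,

$$\sum_p\max_{c\le\tau\le a_{j+1}}|\langle v^p,\xi^l\rangle_\tau|\le\sqrt{\pi_c(\gamma)\mathcal V}+2\delta m\le3\delta m.$$

Consequently,

$$\sum_p\ \max_l\ \max_{c\le\tau\le a_{j+1}}|\langle v^p,\hat\xi^l\rangle_\tau|\le2d\delta.\tag{15}$$

Continue each $s^p$ idly through the pause, with states $s_\tau^p$. The average $\bar s_\tau=\sum_p\nu_ps_\tau^p$ is an idle path in $K^j$. With $\eta^p_\tau=s^p_\tau-s^1_\tau$, we have

$$\sum_p\langle\gamma^p,s_\tau^p\rangle_\tau-\langle\gamma,\bar s_\tau\rangle_\tau=\sum_p\langle v^p,\eta^p\rangle_\tau.\tag{16}$$

By Lemma 5(c), each $\eta^p$ has $\hat\alpha$-cost at most $S_j$ on the pause. The pause has $L$ pieces. On one of them, say $[t_{i-1},t_i]$, these costs therefore sum to at most $NS_j/L\le\delta_1S_j$.

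Apply (12) on this piece to each pair $(v^p,\eta^p)$. Then use (6) to move from the time supplied by (12) to the common time $t_{i-1}$. By (15), the value of (16) at $t_{i-1}$ is at most

$$\delta_1S_j+2d\delta A_1F(a_j,a_{j+1}]+NS_j/L\ \le\ 2d\theta F(a_j,a_{j+1}]+2\delta_1S_j.$$

Finally, idle paths have residuals at most $b_t$. Apply (6) to the pairs $(\gamma^p,s^p)$ on $(c,t_{i-1}]$ and to the pair $(\gamma,\bar s)$ on $(t_{i-1},a_{j+1}]$. This proves (14) with $\bar s=\bar s_{a_{j+1}}$.

We can now account for the whole branch. By (6), every $s\in K_\tau^j$ satisfies

$$\langle\alpha,o^j\rangle_{a_j}\le\langle\alpha,s\rangle_\tau+(\alpha'b+h(\alpha))(a_j,\tau].\tag{17}$$

For each block before the stop, add (13), (14), and $\theta m$ times (17) with $s=\bar s$. The pairings on the left sum to $H_{a_j}(\hat\alpha)$, and those on the right sum to at most $H_{a_{j+1}}(\hat\alpha)$. For the block at which the branch stops, add (13) and, for each $\omega$, $\theta m\nu_\omega$ times (17) with $s=s^\omega$.

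Let $c$ now denote the stopping time. The group of every pause before $c$ lies in $(a_0,c]$. Hence the rewards omitted in these pauses sum to at most $r(\beta)(a_0,c]/L$. Summing over the blocks, and using (11) and $\delta_1A_1=\theta/G$, we obtain

$$\begin{aligned}H_{a_0}(\hat\alpha)+g(\beta)(a_0,c]\ \le\ &\sum_\omega H_c(\gamma^\omega+\theta m\nu_\omega\alpha)+\frac{r(\beta)(a_0,c]}{L}\\&+\theta m\,(\alpha'b+h(\alpha))(a_0,c]+O(\theta)F(a_0,c]+O(\theta/G)\hat S.\end{aligned}\tag{18}$$

*Step 6: The number of generations.* Each member of $\mathcal B$, with total $\gamma$, starts a branch of generation 0 at time $T_0$, with weight $\pi_{T_0}(\gamma)$. These weights sum to at most $d+1$.

If a branch stops at $T_1$, its certificates $\beta^\omega$ join $\mathcal B^+$. If it stops *early*, at $c<T_1$, each $\beta^\omega$ starts a branch of the next generation at time $c$, with weight $(1+\delta^2)m\nu_\omega$. A certificate that would receive weight zero has total zero. It contributes nothing to any sum, and we pass it directly to $\mathcal B^+$. By induction, a branch of generation $i$ satisfies

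$$\pi_{a_0}(\gamma)\le(1+\delta^2)^{-i}m.\tag{19}$$

Consider the potential

$$\Psi_\tau(\gamma)=(3k+1)\pi_\tau(\gamma)-\sum_l\frac{\langle\gamma,\xi^l\rangle_\tau^2}{\pi_\tau(\gamma)}.$$

By (10), it lies between $0$ and $(3d+1)\pi_\tau(\gamma)$. On the cone $|f|\le\pi$, the partial derivatives of $f^2/\pi$ are bounded by 2 and 1 in absolute value. Thus (10) also gives

$$\Psi_{a_0}(\gamma)-\Psi_c(\gamma)\ge\pi_{a_0}(\gamma)-\pi_c(\gamma).$$

Expanding the squares shows that $\Psi_c(\gamma)-\sum_\omega\Psi_c(\gamma^\omega)=\mathcal V$. A branch that stops early either has $\mathcal V>\delta^2m$ or has lost mass at least $\delta m$. In both cases,

$$\Psi_{a_0}(\gamma)-\sum_\omega\Psi_c(\gamma^\omega)\ge\delta^2m.\tag{20}$$

By (19) and (20), an early stop in generation $i$ requires $i\delta^2\le(1+\delta^2)^i\le(3d+1)/\delta^2$. Hence there are at most $G$ generations. Each branch keeps the refinement of only one block,. It follows that $\mathcal B^+$ has depth at most $2GL^2(\bar q+1)=q_k(A,\varepsilon)$, and that all certificates in Step 4 have sufficient degree.

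Summing (20) also shows that the total weight created at early stops is bounded:

$$\sum_{\text{early stops}}\delta^2m\le(3d+1)(d+1).\tag{21}$$

Thus, in any set of branches none of which descends from another, the weights sum to $O(1)$. By (5), the totals of such branches sum to at most $\alpha_t$ in each period $t$, counting those that start before that period. These facts apply to the branches of one generation, to the branches whose intervals $(a_0,c]$ contain a given period, and to the branches that stop at $T_1$.

*Step 7: Summation.* Write $\sum_{\rm br}$ for a sum over all branches, and put

$$H^-=\sum_{\beta\in\mathcal B}H_{T_0}(\beta(\emptyset))\ge0,\qquad H^+=\sum_{\beta\in\mathcal B^+}H_{T_1}(\beta(\emptyset)).$$

Lemma 4 gives $H^+\le dS$.

By (9), adding $f\alpha$ to the argument of $H_\tau$ changes its value by at most $|f|S$. We use this at time $T_0$, at time $T_1$, and at the early stops, where the added weights are bounded by (21). The remaining terms telescope, and therefore

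$$\sum_{\rm br}\Big(\sum_\omega H_c(\gamma^\omega+\theta m\nu_\omega\alpha)-H_{a_0}(\hat\alpha)\Big)\le H^+-H^-+O(\theta S).\tag{22}$$

We bound the last three terms of (18) in turn. First, (9) and the bound on the weights give

$$\sum_{\rm br}\theta m\,(\alpha'b+h(\alpha))(a_0,c]=O(\theta S).$$

Second, $H_c$ is subadditive, so the inner sum in (22) is at least $H_c(\hat\alpha)$. Hence $\sum_{\rm br}(H_c(\hat\alpha)-H_{a_0}(\hat\alpha))\le O(S)$. By (9) and Step 6, the terms $\hat\alpha'b$ and $h(\hat\phi^l)$ also sum to $O(S)$. Thus

$$\sum_{\rm br}F(a_0,c]=O(S).$$

Third, consider a single generation. Its multipliers $\hat\alpha$ sum to at most $O(1)\alpha$. Lemma 4, applied at time $T_1$, shows that the sums of $H_{T_1}(\hat\alpha)$ and of $w_{T_1}(\hat\alpha,K)$ over this generation are $O(S)$. Together with $H_{a_0}\ge0$ and (9), this bounds the sum of $\hat S$ over the generation by $O(S)$. Hence

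$$\sum_{\rm br}\hat S=O(GS).$$

Let $R=\sum_{\rm br}r(\beta)(a_0,c]$. Summing (18) over all branches, and using (5) and (22), yields

$$H^-+R-\sum_{\beta\in\mathcal B}(\beta(\emptyset)'b)(T_0,T_1]\ \le\ H^++R/L+O(\theta S).$$

Because $1/L\le\theta\le1/2$, this inequality implies that $R=O(S)$, and then that $R/L=O(\theta S)$. By (5), we have $R\ge\sum_{\beta\in\mathcal B}r(\beta)(T_0,T_1]$. We obtain (7) with error $O(\theta S)$, which is at most $\varepsilon S$ by the choice of $\theta$. □

## 5. A Lower Bound for All Extended Uncertainty Sets

The exponent in the size of our counterpart grows as $\varepsilon$ decreases. We now show that no other reparameterization avoids this. The last step of the proof is the standard dimension bound for approximating an orthonormal system.

**Theorem 7.** *Let $T\ge1$, $\varepsilon\in(0,1/2]$, and $k=\lfloor1/(2\varepsilon)\rfloor$. There is a problem (1) with $d=1$, $\Gamma=[-1,1]^T$, and $O(T)$ variables and constraints that has the following property. Let $\Lambda\subseteq\mathbb R^{T+n}$ be any extended uncertainty set whose projection contains $\Gamma$. If the feasible set of its EAARC contains $X_0((1+\varepsilon)\Gamma)$, then*

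$$1+T+n\ \ge\ \frac34\sum_{i=0}^k\binom Ti.$$

**Proof.** Let $\rho=1+\varepsilon$ and $x\in\mathbb R^T$. Take $s_0=1$, a constant that can be absorbed in $b_1$. In period $t$, impose $|s_t|\le1$, $|s_t-s_{t-1}|\le2x_t$, and

$$|s_t-ac|\le(1-as_{t-1})+(1-cz_t/\rho)+2(1-x_t)\qquad\text{for all }a,c\in\{-1,1\}.\tag{23}$$

Every $x\in\{0,1\}^T$ belongs to $X_0(\rho\Gamma)$. To see this, put $s_t=s_{t-1}$ if $x_t=0$, and $s_t=s_{t-1}z_t/\rho$ if $x_t=1$. In the first case, (23) is immediate. In the second, it is equivalent to $(1-as_{t-1})(1-cz_t/\rho)\ge0$.

For each $z\in\{-1,1\}^T$, fix a vector $u(z)$ with $(z,u(z))\in\Lambda$. Let $\mathcal L$ be the space of functions on $\{-1,1\}^T$ spanned by $1$, the coordinates of $z$, and the coordinates of $u(z)$.

Take $x\in\{0,1\}^T$ with at most $k$ ones, and take a feasible EAARC rule for it. Then $s_T\in\mathcal L$. Put $\chi_t=\prod_{\tau\le t,\ x_\tau=1}z_\tau$. If $x_t=0$, then $s_t-\chi_t=s_{t-1}-\chi_{t-1}$. If $x_t=1$, then (23) with $a=\chi_{t-1}$ and $c=z_t$ gives

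$$|s_t-\chi_t|\le|s_{t-1}-\chi_{t-1}|+\varepsilon.$$

Hence $|s_T-\chi_T|\le k\varepsilon\le1/2$ at every point of $\{-1,1\}^T$.

The products of at most $k$ distinct coordinates are orthonormal under the uniform measure. Each of them is within distance $1/2$ of $\mathcal L$, so its projection onto $\mathcal L$ has squared norm at least $3/4$. These squared norms sum to at most $\dim\mathcal L\le1+T+n$. □

Some restriction on the state dimension is also needed for an approximation scheme. If the state may store all of $z$, then computing $\max_{\|z\|_\infty\le1}\|Mz\|_1$ is a special case of the ARC. This problem has no polynomial-time approximation scheme unless P = NP (Alon and Naor 2006).

## 6. Conclusion

In this paper, we show that repeated splitting gives an approximation scheme for multistage uncertain linear programs with fixed recourse, fixed state dimension, and stagewise symmetric polytopes given by their vertices. The number of splittings needed for a given dilation factor does not depend on the horizon. On the box $[-1,1]^T$, for fixed $d$ and $\varepsilon$ and large $T$, the worst-case number of auxiliary variables needed for the factor $1+\varepsilon$ lies between $T^{\Omega(1/\varepsilon)}$ and $T^{\mathrm{poly}(1/\varepsilon)}$.

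Two questions remain. First, can the number of splittings be made polynomial in $d$ as well as in $1/\varepsilon$? Second, our proof averages the states of different histories, which relies on the product form of the uncertainty set. For fixed state dimension, is there a tractable EAARC satisfying (4) when the periods share a budget or an ellipsoidal constraint?

## References

Alon, N., A. Naor. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* **35**(4) 787–803.

Ardestani-Jaafari, A., E. Delage. 2021. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS J. Comput.* **33**(3) 1138–1161.

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **41**(1) 153–180.

Barak, B., P. Raghavendra, D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *Proc. 52nd IEEE Sympos. Foundations Comput. Sci.*, 472–481.

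Ben-Ameur, W., A. Ouorou, G. Wang, M. Żotkiewicz. 2018. Multipolar robust optimization. *EURO J. Comput. Optim.* **6**(4) 395–434.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Bertsekas, D. P., I. B. Rhodes. 1971. On the minimax reachability of target sets and target tubes. *Automatica* **7**(2) 233–247.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134**(2) 491–531.

Bertsimas, D., V. Goyal, X. A. Sun. 2011a. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Math. Oper. Res.* **36**(1) 24–54.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* **35**(2) 363–394.

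Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2011b. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automatic Control* **56**(12) 2809–2824.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Oper. Res.* **57**(6) 1469–1482.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2019. Robust dual dynamic programming. *Oper. Res.* **67**(3) 813–830.

Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Math. Programming* **152** 301–338.

Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? Preprint, arXiv:2612.13389.

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM Sympos. Discrete Algorithms*, 373–387.

Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3**(3) 411–430.

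Thomä, S., M. Schiffer, W. Wiesemann. 2024. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. Preprint, arXiv:2409.10295.

Thomä, S., G. Walther, M. Schiffer. 2023. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. Preprint, arXiv:2207.00403.

Zhen, J., D. den Hertog, M. Sim. 2018. Adjustable robust optimization via Fourier–Motzkin elimination. *Oper. Res.* **66**(4) 1086–1100.
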